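\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{sasm}[thm]{Standing Assumption}

\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\allowdisplaybreaks

\title{Contraction Analysis of Time-Delay Systems\\
with General Comparison Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe and Kawano related incremental and differential Lyapunov--Krasovskii
functionals whose bounds are multiples of a single power, and left class
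$\cK_\infty$ bounds open. We treat this case for continuously differentiable
time-delay systems on a forward invariant convex set with nonempty interior. We
assume, uniformly in time, that the derivative is bounded on bounded sets and
that one initial history gives bounded solutions. On unbounded sets, the upper
bounds of the functionals may grow with the state. First, an incremental
functional with $\cK_\infty$ bounds exists if and only if there is a quadratic
differential functional whose lower bound and dissipation carry a weight that
vanishes at one point at each time. Both conditions characterize uniform
incremental asymptotic stability on bounded sets. Second, we study when the
weight can be removed, which amounts to exponential stability. For systems whose
derivative is $\beta$-H\"older on bounded sets, uniformly in time, an
incremental functional with upper bound $s^p$, $p\ge1$, and dissipation $s^q$
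guarantees an unweighted differential functional exactly when $q<p+\beta$. The
earlier theorem covers $q=p$.
\end{abstract}

\section{Introduction}
Delays enter a model whenever transport, measurement or communication takes
time. The stability of such a model is commonly certified by a
Lyapunov--Krasovskii functional~\cite{HL}. Under time-varying forcing there may
be no equilibrium, and one asks instead whether all solutions approach each
other. This is incremental stability~\cite{Angeli}.

Two kinds of certificate are in use. An incremental one compares two solutions.
A differential one, as in contraction theory~\cite{LS,FS}, is evaluated on the
linearization along a single solution. Watanabe and Kawano~\cite{WK} proved that
a continuous differential Lyapunov--Krasovskii functional yields an incremental
one, and that an incremental one yields a differential one, possibly
discontinuous. In their theorem the vector field is $C^2$ with bounded
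derivatives, and the lower bound, upper bound and dissipation rate are multiples
of the same power $s^p$, $p\ge1$. They pose the extension to class $\cK_\infty$
functions, and thereby to asymptotic stability, as an open problem. That problem
is the subject of this paper.

\subsubsection*{Literature Review}
The delay-free predecessor of~\cite{WK} is due to Kawano and
Besselink~\cite{KB}. Converse contraction theorems for ordinary differential
equations are given in~\cite{AJP,WD}, and~\cite{WD} also considers asymptotic
stability. However, functions that decrease strictly for every nonzero tangent
vector cannot cover all incrementally asymptotically stable systems, because the
linearization of $\dot x=-x^3$ at the origin does not decay. For ordinary
differential equations, the idea of allowing a singularity at an equilibrium
appears in the coordinate changes of~\cite{GSW} and, as we recall it, in the
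incremental setting of~\cite{KAAP}. The relation between incremental stability
and convergence to a distinguished solution is studied in~\cite{RWM}.

Integral criteria for exponential stability go back to Datko~\cite{Datko} and
Rolewicz~\cite{Rolewicz}; see~\cite{HCMS} for nonlinear infinite-dimensional
systems. For delay systems, dissipation in the current value, with equal powers,
gives exponential stability under Lipschitz or growth
conditions~\cite{COP,CKPW}. A dissipation exponent larger than the exponent of
the upper bound is usually associated with algebraic decay~\cite{JP,NI}. Guo,
Tie and Quan~\cite{GTQ} characterize the pairs of bounds for which exponential
decay of a Lyapunov function passes to the state. Their trajectories are
arbitrary curves. In the present paper exponential decay of the functional is
not assumed, and the answer depends on the smoothness of the vector field.

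\subsubsection*{Contribution}
Replacing the powers in~\cite{WK} by $\cK_\infty$ functions gives a false
statement. Indeed, a Datko--Rolewicz argument shows that a differential
functional with any $\cK_\infty$ bounds already forces exponential stability
(Proposition~\ref{prop:exp}). Two questions remain. Which differential object
corresponds to a general incremental functional? For which bounds does the
original equivalence survive? We work under Standing Assumption~\ref{asm} and
allow upper bounds that grow with the state. Our contributions are the
following.
\begin{itemize}
\item Incremental functionals with arbitrary $\cK_\infty$ bounds exist exactly
when \emph{weighted} differential functionals do, and exactly when the system is
uniformly incrementally asymptotically stable on bounded sets. Neither
functional is assumed continuous, both can be chosen continuous, and the
differential one can be chosen quadratic (Theorem~\ref{thm:weight}).

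\item If the derivative of the vector field has a concave modulus of continuity,
an explicit condition on the three bounds ensures that no weight is needed
(Theorem~\ref{thm:crit}).

\item This condition is exact for a broad class of bounds
(Theorem~\ref{thm:sharp}). In particular, for the $C^2$ systems of~\cite{WK}, an
upper bound $s^p$, $p\ge1$, and a dissipation rate $s^q$ guarantee a
differential functional, and hence exponential stability on bounded sets, if and
only if $q<p+1$.
\end{itemize}

\subsubsection*{Organization}
Section~\ref{sec:pre} fixes the class of systems. Section~\ref{sec:isa} defines
the functionals and states the results. Section~\ref{sec:exa} contains two
examples, and Section~\ref{sec:con} lists what remains open. The proofs are in
the appendices.

\subsubsection*{Notation}
The Euclidean norm is $|\cdot|$, and $\bR_+=[0,\infty)$. For a fixed $r>0$, the
space $\cC=C([-r,0],\bR^n)$ has the supremum norm $\|\cdot\|$, and the same
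symbol denotes operator norms. The histories with values in $\Omega\subset\bR^n$
form the set $\cC_\Omega$, and $\cB_R=\{\phi\in\cC_\Omega:\|\phi\|\le R\}$. We
write $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$. The class $\cK$ consists
of the continuous, strictly increasing functions on $\bR_+$ that vanish at zero,
and $\cK_\infty$ consists of the unbounded ones. A \emph{triple} is an element
$(\alpha_1,\alpha_2,\alpha_3)$ of $\cK_\infty^3$. A \emph{growth factor} is a
nondecreasing function $\mu:\bR_+\to(0,\infty)$.

\section{Preliminaries}\label{sec:pre}

\subsection{Solutions and Standing Assumption}
Let $\Omega\subset\bR^n$ be convex with nonempty interior, and let
$U\supset\Omega$ be open. We study
\begin{equation}\label{eq:sys}
\dot x(t)=f(t,x_t),
\end{equation}
where $f:\bR\times\cC_U\to\bR^n$ and its Fr\'echet derivative $D_\phi f$ are
continuous. The solution with $x_{t_0}=\phi$ is denoted by $\chi(t_0,\phi)$.

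\begin{sasm}\label{asm}
\leavevmode
\begin{enumerate}
\item For each $R>0$ there is $L_R>0$ such that $\|D_\phi f\|\le L_R$ on
$\bR\times\cB_R$.
\item Solutions starting in $\cC_\Omega$ exist for all later times and stay in
$\Omega$.
\item There are $\phi_*\in\cC_\Omega$ and $R_*>0$ such that
$\|\chi_t(t_0,\phi_*)\|\le R_*$ for all $t_0\in\bR$ and $t\ge t_0$.
\end{enumerate}
\end{sasm}

These three conditions follow from the hypotheses of~\cite{WK}. Nonempty
interior is not listed there, but no converse theorem can simply omit it. For
$\Omega=\{0\}$ and $f=0$, an incremental functional exists trivially, whereas
the linearization does not decay. For a convex set without interior, one should
work in its affine hull.

We say that solutions are \emph{uniformly bounded} if for each $R$ there is
$R^+\ge R$ such that $\chi_t(t_0,\cB_R)\subset\cB_{R^+}$ for all $t\ge t_0$.
This property will be derived wherever it is used.

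\subsection{Variational Systems}
Throughout, $x=\chi(t_0,\phi)$, $x'=\chi(t_0,\phi')$ and $\Delta=x'-x$. The
variational system along $x$ is
\begin{equation}\label{eq:var}
\dot{\delta x}(t)=D_\phi f(t,x_t)\,\delta x_t,\qquad
\delta x_{t_0}=\delta\phi\in\cC .
\end{equation}
We use the following standard facts, applied in a neighborhood of a compact
solution arc.

\begin{lem}[{\cite[Ch.~2, Theorems~2.2 and~4.1]{HL}}]\label{lem:var}
The histories $x_t$ and $\delta x_t$ depend continuously on
$(t,t_0,\phi,\delta\phi)$ for $t\ge t_0$. The map $\phi\mapsto\chi(t_0,\phi)(t)$
is continuously differentiable, and its derivative in the direction $\delta\phi$
is $\delta x(t)$.
\end{lem}

For $s\in[0,1]$, let $x^s=\chi(t_0,\phi+s(\phi'-\phi))$, and let $\delta x^s$
solve the variational system along $x^s$ with initial history $\phi'-\phi$. Then
\begin{equation}\label{eq:path}
\partial_s x^s(t)=\delta x^s(t),\qquad \Delta(t)=\int_0^1\delta x^s(t)\,ds .
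\end{equation}

\section{Incremental Stability Analysis}\label{sec:isa}

\subsection{Incremental Stability and Incremental Functionals}

\begin{defn}\label{def:stab}
System~\eqref{eq:sys} is \emph{uniformly incrementally asymptotically stable on
bounded sets} if, for all $R,\varepsilon>0$, there are $\delta>0$ and
$T=T(R,\varepsilon)>0$ with the following property. For all $t\ge t_0$ and
$\phi,\phi'\in\cB_R$, we have $|\Delta(t)|\le\varepsilon$ whenever
$\|\phi-\phi'\|\le\delta$ or $t\ge t_0+T$.

It is \emph{uniformly incrementally exponentially stable on bounded sets} if for
each $R$ there are $k,\lambda>0$ such that
\begin{equation}\label{eq:exp}
|\Delta(t)|\le ke^{-\lambda(t-t_0)}\|\phi-\phi'\|
\qquad\text{for all } t\ge t_0,\ \phi,\phi'\in\cB_R .
\end{equation}
\end{defn}

\begin{defn}
A map $V_I:\bR\times\cC_\Omega\times\cC_\Omega\to\bR$ is an \emph{incremental
(Lyapunov--Krasovskii) functional} with triple $(\alpha_1,\alpha_2,\alpha_3)$
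if, for some growth factor $\mu$ and all $t\ge t_0$ and
$\phi,\phi'\in\cC_\Omega$,
\begin{gather*}
\alpha_1(|\phi(0)-\phi'(0)|)\le V_I(t_0,\phi,\phi')
\le\mu(\max\{\|\phi\|,\|\phi'\|\})\,\alpha_2(\|\phi-\phi'\|),\\
V_I(t,x_t,x'_t)-V_I(t_0,\phi,\phi')
\le-\int_{t_0}^t\alpha_3(|\Delta(\tau)|)\,d\tau .
\end{gather*}
\end{defn}

The definition in~\cite{WK} is the case $\alpha_i(s)=k_is^p$ and $\mu\equiv1$.
If $\Omega$ is bounded, every growth factor can be replaced by a constant, and
the words ``on bounded sets'' can be dropped.

An incremental functional gives
\begin{equation}\label{eq:traj}
\alpha_1(|\Delta(t)|)+\int_{t_0}^t\alpha_3(|\Delta(\tau)|)\,d\tau
\le\mu(R)\,\alpha_2(\|\phi-\phi'\|),\qquad \phi,\phi'\in\cB_R .
\end{equation}
Conversely, if~\eqref{eq:traj} holds for all $R$ and $t\ge t_0$, then the
available storage in the sense of Willems~\cite{Willems},
\begin{equation}\label{eq:storage}
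V_I(t_0,\phi,\phi')=\sup_{t\ge t_0}
\Big(\alpha_1(|\Delta(t)|)+\int_{t_0}^t\alpha_3(|\Delta(\tau)|)\,d\tau\Big),
\end{equation}
is an incremental functional with the same triple and growth factor. The lower
bound follows by taking $t=t_0$. The dissipation inequality on $[t_0,t_1]$
follows by restricting the supremum to $t\ge t_1$.

Krasovskii's classical theorem~\cite[Ch.~5]{HL} takes the following form.

\begin{prop}\label{prop:as}
If~\eqref{eq:sys} has an incremental functional, then its solutions are
uniformly bounded, and it is uniformly incrementally asymptotically stable on
bounded sets.
\end{prop}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\subsection{Differential Lyapunov--Krasovskii Functionals}

\begin{defn}
A map $V_D:\bR\times\cC_\Omega\times\cC\to\bR$ is a \emph{differential
functional} with triple $(\alpha_1,\alpha_2,\alpha_3)$ if, for some growth
factor $\mu$ and all $t\ge t_0$, $\phi\in\cC_\Omega$ and $\delta\phi\in\cC$,
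\begin{gather*}
\alpha_1(|\delta\phi(0)|)\le V_D(t_0,\phi,\delta\phi)
\le\mu(\|\phi\|)\,\alpha_2(\|\delta\phi\|),\\
V_D(t,x_t,\delta x_t)-V_D(t_0,\phi,\delta\phi)
\le-\int_{t_0}^t\alpha_3(|\delta x(\tau)|)\,d\tau .
\end{gather*}
\end{defn}

Since~\eqref{eq:var} is linear, general triples gain nothing on the differential
side.

\begin{prop}\label{prop:exp}
For any $p\ge1$, the following are equivalent.
\begin{enumerate}
\item System~\eqref{eq:sys} is uniformly incrementally exponentially stable on
bounded sets.
\item It has a differential functional with some triple.
\item It has an incremental functional with a triple $(k_1s^p,k_2s^p,k_3s^p)$.
\item It has continuous incremental and differential functionals with the triple
$(s^p,s^p,s^p)$. For $p=2$, the latter is a quadratic form in $\delta\phi$.
\end{enumerate}
If $L_R$ is independent of $R$, the equivalence also holds when all growth
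factors are required to be constant and $k,\lambda$ in~\eqref{eq:exp} are
required to be independent of $R$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The last sentence contains the equivalence theorem of~\cite{WK}. Continuity is
now a conclusion rather than a hypothesis.

\subsection{Weighted Differential Functionals}
By Proposition~\ref{prop:exp}, a differential certificate of non-exponential
stability has to degenerate somewhere. It turns out that one point at each time
is always enough.

\begin{defn}\label{def:weight}
Let $p\ge1$. A map $V_D:\bR\times\cC_\Omega\times\cC\to\bR$ is a \emph{weighted
differential functional of degree $p$} if there are $\rho\in\cK$, a continuous
curve $z:\bR\to\bR^n$ and a growth factor $\mu$ such that, for all $t\ge t_0$,
$\phi\in\cC_\Omega$ and $\delta\phi\in\cC$,
\begin{subequations}\label{eq:weight}
\begin{gather}
\rho(|\phi(0)-z(t_0)|)\,|\delta\phi(0)|^p\le V_D(t_0,\phi,\delta\phi)
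\le\mu(\|\phi\|)\,\|\delta\phi\|^p,\\
V_D(t,x_t,\delta x_t)-V_D(t_0,\phi,\delta\phi)
\le-\int_{t_0}^t\rho(|x(\tau)-z(\tau)|)\,|\delta x(\tau)|^p\,d\tau .
\end{gather}
\end{subequations}
\end{defn}

The curve $z$ need not be a solution. Our first main result extends the
equivalence to all triples.

\begin{thm}\label{thm:weight}
For any $p\ge1$, the following are equivalent.
\begin{enumerate}
\item System~\eqref{eq:sys} is uniformly incrementally asymptotically stable on
bounded sets.
\item It has an incremental functional with some triple.
\item It has a weighted differential functional of degree $p$.
\end{enumerate}
A functional as in \textup{(iii)} yields one as in \textup{(ii)} with the same
growth factor and
\[
\alpha_1(s)=\alpha_3(s)=(s/4)^p\rho(s/4),\qquad \alpha_2(s)=s^p .
\]
When \textup{(i)--(iii)} hold, both functionals can be chosen continuous, with
$V_D$ a quadratic form in $\delta\phi$ if $p=2$.
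\end{thm}
\begin{proof}
See Appendix~\ref{app:weight}.
\end{proof}

Growth factors cannot be omitted in general; see Section~\ref{sec:exa}. They can
be omitted under the convention of~\cite{WK}, in which $f$ itself is bounded.

\begin{cor}\label{cor:const}
Let $f$ and $D_\phi f$ be bounded on $\bR\times\cC_\Omega$, and let $p\ge1$. An
incremental functional with some triple and a constant growth factor exists if
and only if a weighted differential functional of degree $p$ with a constant
growth factor exists.
\end{cor}
\begin{proof}
See Appendix~\ref{app:weight}, where either condition is shown to force $\Omega$
to be bounded.
\end{proof}

\subsection{Removing the Weight}
Let $\omega\in\cK$ be concave. We say that~\eqref{eq:sys} is \emph{of class
$C^{1,\omega}$} if for each $R$ there is $H_R>0$ such that
\[
\|D_\phi f(t,\phi)-D_\phi f(t,\phi')\|\le H_R\,\omega(\|\phi-\phi'\|),
\qquad t\in\bR,\ \phi,\phi'\in\cB_R .
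\]
The systems of~\cite{WK} are of this class with $\omega(s)=s$. For a triple,
$M\ge1$ and $s>0$, put
\[
I_M(s)=\{u\ge s/M:\ \alpha_1(u)+\alpha_3(u/2)\le M\alpha_2(s)\},\qquad
Q_M(s)=\frac{\alpha_2(s)}{s}\sup_{u\in I_M(s)}\frac{u\,\omega(u)}{\alpha_3(u)},
\]
where the supremum of the empty set is zero. Our second main result is the
following.

\begin{thm}\label{thm:crit}
Let~\eqref{eq:sys} be of class $C^{1,\omega}$. Suppose that it has an
incremental functional whose triple satisfies
\begin{equation}\label{eq:crit}
\liminf_{s\to0^+}Q_M(s)=0\qquad\text{for every }M\ge1 .
\end{equation}
Then statements \textup{(i)--(iv)} of Proposition~\ref{prop:exp} hold for every
$p\ge1$. If $\Omega=\bR^n$ and $L_R$, $H_R$ and $\mu$ are constant, they hold
with constant growth factors and with $k,\lambda$ independent of $R$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:crit}.
\end{proof}

Dividing~\eqref{eq:traj} by $\alpha_2(\|\phi-\phi'\|)$ and letting
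$\phi'\to\phi$, as in~\cite{KB,WK}, does not prove this theorem. For
$\alpha_2=s^p$ and $\alpha_3=s^q$ with $q>p$, the dissipation vanishes in that
limit. Instead, we compare the system with its linearization at a fixed distance
$s$, over a time of order $1/\omega(s)$.

To discuss sharpness, say that a triple \emph{transfers} (for $\omega$) if every
system of class $C^{1,\omega}$ that satisfies Standing Assumption~\ref{asm} and
has an incremental functional with this triple also has a differential
functional with some triple. Here $n$, $r$ and $\Omega$ are arbitrary. Constant
histories show that only triples with $\alpha_1=O(\alpha_2)$ can occur. All
$O$-symbols and limits below refer to $s\to0^+$.

\begin{thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item Let $\alpha_2$ be convex, $\alpha_2(2s)=O(\alpha_2(s))$ and
$\alpha_1=O(\alpha_2)$. Put $\Theta=\alpha_2\,\omega/\alpha_3$. Suppose that
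$\Theta$ has a limit in $[0,\infty]$, or that $\alpha_2=O(\alpha_1)$. Then
\[
\text{the triple transfers}\iff\eqref{eq:crit}\text{ holds}
\iff\liminf_{s\to0^+}\Theta(s)=0 .
\]
\item Let $\omega(s)=s^\beta$ with $0<\beta\le1$. Let $p\ge1$, $q>0$ and
$\alpha_1(s)=O(s^p)$. Then $(\alpha_1,s^p,s^q)$ transfers if and only if
$q<p+\beta$. For $\beta=1$, failure occurs for a polynomial system that
satisfies the hypotheses of~\cite{WK}.
\item Let $\omega(s)=s^\beta$ with $0<\beta\le1$, and let $0<p<1$. If
$0<q<(1+\beta)p$, then $(\alpha_1,s^p,s^q)$ transfers for every $\alpha_1$. If
$q>(1+\beta)p$, then $(s^q,s^p,s^q)$ does not transfer.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For instance, take $\omega(s)=s$ and a quadratic upper bound. A dissipation rate
equal to $s^3\log(1/s)$ near zero forces exponential stability on bounded sets,
however weak the lower bound is. The rate $s^3$ does not. Part~(iii) shows that
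convexity cannot be dropped from part~(i): for $(1+\beta)p<q<p+\beta$ we have
$\Theta\to0$, and yet transfer can fail.

\section{Examples}\label{sec:exa}

\subsubsection*{A system that needs a weight}
On $\Omega=\bR$, consider
\[
\dot x(t)=-x(t)^3+b(t)\,x(t-r)^3+d(t),
\]
where $b$ and $d$ are continuous, $|b|\le\bar b<1$, and $d$ is bounded. The set
$\cB_R$ is forward invariant when $(1-\bar b)R^3>\sup|d|$, so Standing
Assumption~\ref{asm} holds. Along the variational system, the functional
\[
V_D(t,\phi,\delta\phi)=|\delta\phi(0)|
+3\bar b\int_{-r}^0\phi(\theta)^2|\delta\phi(\theta)|\,d\theta
\]
is locally absolutely continuous, and its derivative is at most
$-3(1-\bar b)x(t)^2|\delta x(t)|$ almost everywhere. Hence~\eqref{eq:weight}
holds with
\[
p=1,\qquad z=0,\qquad \rho(s)=(1-\bar b)\frac{s^2}{1+s^2},\qquad
\mu(R)=1+3rR^2 .
\]
By Theorem~\ref{thm:weight}, the system is uniformly incrementally
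asymptotically stable on bounded sets, for every delay. For $d=0$, the
variational system along $x=0$ is $\dot{\delta x}=0$, so no unweighted
differential functional exists.

\subsubsection*{A system that needs a growth factor}
For $\dot x_1=-x_1$, $\dot x_2=-x_2^3$ on $\bR^2$, the map
$|\phi(0)-\phi'(0)|^2$ is an incremental functional with $\mu\equiv1$ and
$\alpha_3(s)=\min\{s^2,s^4/8\}$. Suppose that~\eqref{eq:weight} held with a
constant $\mu$. Taking $x(t)=(ce^{-t},0)$ and $\delta x\equiv(0,1)$ gives
$\int_0^T\rho(|x-z|)\,dt\le\mu$. Letting $c\to\infty$ gives $T\rho(1)\le\mu$ for
every $T$, which is impossible.

\section{Conclusion}\label{sec:con}
Under Standing Assumption~\ref{asm}, incremental functionals with $\cK_\infty$
bounds correspond exactly to differential functionals with a weight that
vanishes along one curve. Whether the bounds alone allow the weight to be
removed depends on the modulus of continuity of $D_\phi f$. For a
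$\beta$-H\"older derivative and power bounds with $p\ge1$, they do so exactly
when $q<p+\beta$. We have not classified all triples. In particular, the
borderline case $q=(1+\beta)p$ with $p<1$ is not decided here. The questions on
Razumikhin functions and on inputs raised in~\cite{WK} are also not addressed.

\appendix

\section{Proofs of Propositions~\ref{prop:as} and~\ref{prop:exp}}\label{app:basic}
Call a continuous function $v:[-r,\infty)\to\bR^n$ an \emph{$L$-curve} if it is
$C^1$ on $\bR_+$ and satisfies $|\dot v(t)|\le L\|v_t\|$ there. Gronwall's
inequality gives
\begin{equation}\label{eq:gron}
\|v_t\|\le e^{L(t-\tau)}\|v_\tau\|,\qquad t\ge\tau\ge0 .
\end{equation}
If $x_t$ and $x'_t$ stay in the convex set $\cB_R$, then $\Delta$ and $\delta x$
are $L_R$-curves once $t_0$ is shifted to $0$. The next lemma collects standard
steps of the Krasovskii and Datko--Rolewicz arguments.

\begin{lem}\label{lem:curve}
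Let $L>0$.
\begin{enumerate}
\item Let $v$ be an $L$-curve, $j\ge1$ an integer and $K\ge1$. If
$\|v_{(j-1)r}\|\le K\|v_{jr}\|$, then $|v|\ge\|v_{jr}\|/2$ on a subinterval of
$[(j-1)r,jr]$ of length $\ell_K=\frac12\min\{r,1/(KL)\}$.
\item Given $B,\varepsilon>0$ and $\alpha\in\cK$, there is an integer $J$ with
the following property. Every $L$-curve with $\sup_t\|v_t\|\le B$ and
$\int_0^\infty\alpha(|v|)\,dt\le B$ satisfies $\|v_{jr}\|\le\varepsilon$ for
some $j\in\{1,\dots,J\}$.
\item Consider a family of $L$-curves closed under $v\mapsto v(\cdot+r)$.
Suppose that every member satisfies $\|v_{jr}\|\le\|v_0\|/2$ for some
$j\in\{1,\dots,J\}$. Then every member satisfies
$\|v_t\|\le e^{LJr}2^{-\lfloor t/(Jr)\rfloor}\|v_0\|$ for $t\ge0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) On $[(j-1)r,jr]$, the maximum of $|v|$ is $\|v_{jr}\|$, and
$|\dot v|\le KL\|v_{jr}\|$. A maximum point has an interval of length at least
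$r/2$ on one side.

(ii) If $\|v_{jr}\|>\varepsilon$ for $j=1,\dots,J$, then (i) applies with
$K=\max\{1,B/\varepsilon\}$ and gives $J\ell_K\alpha(\varepsilon/2)\le B$. This
fails for large $J$.

(iii) Iterate the hypothesis. Successive halving times are at most $Jr$ apart,
and~\eqref{eq:gron} applies between them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
Taking $\phi'=\phi_*$ in~\eqref{eq:traj} gives uniform boundedness. Given $R$
and $\varepsilon$, choose $\delta>0$ with
$\mu(R^+)\alpha_2(\delta)\le\alpha_1(\varepsilon)$, and let
$\phi,\phi'\in\cB_R$. By~\eqref{eq:traj}, if $\|\Delta_\tau\|\le\delta$ at some
time $\tau\ge t_0$, then $|\Delta(t)|\le\varepsilon$ for all $t\ge\tau$.
Moreover, $\Delta$ is an $L_{R^+}$-curve bounded by $2R^+$, and
$\int_{t_0}^\infty\alpha_3(|\Delta|)\,dt\le\mu(R)\alpha_2(2R)$.
Lemma~\ref{lem:curve}(ii) supplies such a time $\tau\le t_0+Jr$, with $J$
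independent of $t_0,\phi,\phi'$.
\end{proof}

We will use the forward invariant sets
\[
\cS_R=\{(t,\chi_t(t_0,\phi)):\ t_0\in\bR,\ t\ge t_0,\ \phi\in\cB_R\}
\supset\bR\times\cB_R .
\]
We will also use the quantity
\[
W_{t_0}[u]=p\int_{t_0}^\infty\big(|u|^p+|\dot u|^p\big)\,d\tau
\]
for $C^1$ functions $u$ such that $u$ and $\dot u$ decay exponentially. Since
$|u(t_0)|^p\le p\int_{t_0}^\infty|u|^{p-1}|\dot u|\,d\tau$ and
$a^{p-1}b\le a^p+b^p$ for $a,b\ge0$, we have
\begin{equation}\label{eq:W}
|u(t_0)|^p\le W_{t_0}[u],\qquad
W_t[u]-W_{t_0}[u]\le-\int_{t_0}^t|u|^p\,d\tau .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Clearly (iv) implies (ii) and (iii).

(ii)$\Rightarrow$(i). For $\phi\in\cB_R$ and $\|\delta\phi\|=1$,
\begin{equation}\label{eq:dtraj}
\alpha_1(|\delta x(t)|)+\int_{t_0}^t\alpha_3(|\delta x|)\,d\tau
\le\mu(R)\alpha_2(1).
\end{equation}
By linearity and~\eqref{eq:path} with $\phi'=\phi_*$, solutions are uniformly
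bounded. The variational solutions with $(t_0,\phi)\in\cS_R$ form a
shift-invariant family of $L_{R^+}$-curves. After normalization they
satisfy~\eqref{eq:dtraj} with $\mu(R^+)$. Lemma~\ref{lem:curve}(ii) with
$\varepsilon=1/2$ and Lemma~\ref{lem:curve}(iii) show that they decay
exponentially, with common constants. Now~\eqref{eq:path} gives~\eqref{eq:exp}.

(iii)$\Rightarrow$(i). Solutions are uniformly bounded by
Proposition~\ref{prop:as}. Consider the differences of solutions starting in
$\cB_R$, together with their shifts. Both sides of~\eqref{eq:traj} are
homogeneous of degree $p$. Hence each nonzero member, divided by its initial
norm, satisfies the bound~\eqref{eq:dtraj} with $\mu(R^+)$.
Lemma~\ref{lem:curve} applies as before.

(i)$\Rightarrow$(iv). Comparison with $\phi_*$ gives uniform boundedness. Let
$k,\lambda$ be the constants for $\cB_{R+1}$. If $\|\phi\|<R+1$ and $\phi$ takes
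values in the interior of $\Omega$, then $\phi+s\,\delta\phi\in\cB_{R+1}$ for
small $s$. Lemma~\ref{lem:var} then gives
\[
|\delta x(t)|\le ke^{-\lambda(t-t_0)}\|\delta\phi\| .
\]
Every element of $\cB_R$ is a limit of such histories, namely of its convex
combinations with an interior point of $\Omega$. The estimate therefore holds on
$\cB_R$. Since $\Delta$ and $\delta x$ are $L_{R^+}$-curves, their derivatives
obey estimates of the same form.

Set $V_I=W_{t_0}[\Delta]$ and $V_D=W_{t_0}[\delta x]$. The exponential estimates
give the upper bounds, and~\eqref{eq:W} gives the other inequalities. Continuity
follows from Lemma~\ref{lem:var}, the continuity of $f$ and $D_\phi f$, and
dominated convergence in the variable $\tau-t_0$. For $p=2$, $V_D$ is quadratic
because $\delta x$ is linear in $\delta\phi$.

For the last assertion, repeat these arguments with $R=R^+=\infty$ and
$\cB_\infty=\cC_\Omega$.
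\end{proof}

\section{Proofs of Theorem~\ref{thm:weight} and Corollary~\ref{cor:const}}\label{app:weight}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
The implication (ii)$\Rightarrow$(i) is Proposition~\ref{prop:as}.

(iii)$\Rightarrow$(ii). We integrate along a path, as in~\cite{FS,KB,WK}. Put
$\alpha(s)=(s/4)^p\rho(s/4)$, which is of class $\cK_\infty$. Fix $t$ and let
$d=|\Delta(t)|$. One endpoint of the path $s\mapsto x^s(t)$ is at distance at
least $d/2$ from $z(t)$. The closed ball of radius $d/4$ around this endpoint
contains a piece of the path of length at least $d/4$. All points of this ball
are at distance at least $d/4$ from $z(t)$. By Jensen's inequality
and~\eqref{eq:path},
\begin{equation}\label{eq:length}
\int_0^1\rho(|x^s(t)-z(t)|)\,|\delta x^s(t)|^p\,ds
\ge\Big(\int_0^1\rho(|x^s(t)-z(t)|)^{1/p}\,|\partial_sx^s(t)|\,ds\Big)^p
\ge\alpha(|\Delta(t)|).
\end{equation}
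For $\phi,\phi'\in\cB_R$, condition~\eqref{eq:weight} gives
\[
\rho(|x^s(t)-z(t)|)\,|\delta x^s(t)|^p
+\int_{t_0}^t\rho(|x^s-z|)\,|\delta x^s|^p\,d\tau\le\mu(R)\|\phi-\phi'\|^p .
\]
The integrand is continuous in $(s,\tau)$. Integrating over $s$ and
using~\eqref{eq:length} yields~\eqref{eq:traj} for the triple
$(\alpha,s^p,\alpha)$. Thus~\eqref{eq:storage} is the required functional.

(i)$\Rightarrow$(iii). Let $R\ge R_*$, and take the number $\delta$ that
Definition~\ref{def:stab} provides for $\varepsilon=1$. Dividing the segment
from $\phi\in\cB_R$ to $\phi_*$ into $\lceil2R/\delta\rceil$ equal pieces gives
$|x(t)|\le R_*+\lceil2R/\delta\rceil$ for $t\ge t_0$. So solutions are uniformly
bounded.

\emph{Step 1: the curve.} We use the pullback limit familiar from convergent
systems; see~\cite{RWM}. Let $y^k=\chi(-k,\phi_*)$. For $l\ge k$, both
$y^l_{-k}$ and $y^k_{-k}$ lie in $\cB_{R_*}$. Hence
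$|y^l(t)-y^k(t)|\le\varepsilon$ for $t\ge-k+T(R_*,\varepsilon)$. Also,
$|\dot y^l(t)-\dot y^k(t)|\le L_{R_*}\|y^l_t-y^k_t\|$. Therefore $y^k$ and
$\dot y^k$ converge locally uniformly to $z$ and $\dot z$, where $z$ is $C^1$ on
$\bR$ and $|z|\le R_*$.

For $\phi\in\cB_R$, compare $x$ with $y^k$ from time $t_0$ and let $k\to\infty$.
This gives
\begin{equation}\label{eq:z}
|x(t)-z(t)|\le\varepsilon\quad\text{for }t\ge t_0+T(R,\varepsilon),\qquad
|\dot x(t)-\dot z(t)|\le2R^+L_{R^+}\quad\text{for }t\ge t_0 .
\end{equation}

\emph{Step 2: the weight.} Put $R_0=R_*+1$ and $L=L_{R_0}$. By~\eqref{eq:z} and
uniform boundedness, there is a continuous function $\eta:\bR_+\to(0,\infty)$,
strictly decreasing to zero, such that
\[
|x(t)-z(t)|\le\eta(t-t_0)\qquad\text{whenever }\phi\in\cB_{R_0}.
\]
In the spirit of Massera's lemma~\cite{Massera}, choose $h\in\cK_\infty$ with
$h(\eta(\tau))=e^{-(L+1)\tau}$ for $\tau\ge0$. Let $G(s)=\int_0^sh$. The
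function $v\mapsto G(|v|)$ is $C^1$ on $\bR^n$, its gradient has norm $h(|v|)$,
and $G(s)\le sh(s)$. Define
\[
u(t)=G(|x(t)-z(t)|)\,\delta x(t).
\]

Let $\phi\in\cB_R$ and $t_1=t_0+T(R,1)+r$. For $t\ge t_1$ we have
$|x(t)-z(t)|\le1$ and $x_t\in\cB_{R_0}$. Consequently,
\[
G(|x(t)-z(t)|)\le h(|x(t)-z(t)|)\le e^{-(L+1)(t-t_1)},\qquad
\|\delta x_t\|\le e^{L(t-t_1)}e^{L_{R^+}(t_1-t_0)}\|\delta\phi\| .
\]
On $[t_0,t_1]$, uniform boundedness and~\eqref{eq:gron} bound all factors in $u$
and $\dot u$. With the product rule, \eqref{eq:z} and
$|\dot{\delta x}(t)|\le L_{R^+}\|\delta x_t\|$, we obtain
\begin{equation}\label{eq:u}
|u(t)|+|\dot u(t)|\le c_R\,e^{-(t-t_0)}\|\delta\phi\|,
\qquad t\ge t_0,\ \phi\in\cB_R ,
\end{equation}
where $c_R>0$ can be taken nondecreasing in $R$.

\emph{Step 3: the functionals.} Set $V_D(t_0,\phi,\delta\phi)=W_{t_0}[u]$.
Restarting from $(t,x_t,\delta x_t)$ produces the same function $u$ on
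$[t,\infty)$. Hence~\eqref{eq:W} and~\eqref{eq:u} give~\eqref{eq:weight} with
$\rho=G^p$ and $\mu(R)=c_R^p$. By Lemma~\ref{lem:var}, \eqref{eq:u} and
dominated convergence, $V_D$ is continuous. It is quadratic in $\delta\phi$ for
$p=2$.

For this choice, \eqref{eq:length} and~\eqref{eq:u} give
$\alpha(|\Delta(t)|)\le(2Rc_R)^pe^{-p(t-t_0)}$ for $\phi,\phi'\in\cB_R$. The
supremum in~\eqref{eq:storage}, restricted to $t\in[t_0,t_0+T]$, is continuous
in $(t_0,\phi,\phi')$. By this bound it converges to $V_I$ uniformly on
$\bR\times\cB_R\times\cB_R$ as $T\to\infty$. So $V_I$ is continuous as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
The passage from (iii) to (ii) preserves the growth factor. Conversely, suppose
that~\eqref{eq:traj} holds with a constant $\mu$, and let $|f|\le F$. It
suffices to show that $\Omega$ is bounded.

For pairs with $\|\phi-\phi'\|\le1$, inequality~\eqref{eq:traj} bounds
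$\sup|\Delta|$ and $\int\alpha_3(|\Delta|)$ by constants. Moreover, $\Delta$ is
an $L$-curve for one fixed $L$. As in the proof of Proposition~\ref{prop:as},
there is $T$ such that $|\Delta(t_0+T)|\le1/2$ for all these pairs. Now take two
constant histories at an integer distance $d$. Subdividing the segment between
them gives $|\Delta(t_0+T)|\le d/2$. On the other hand,
$|\Delta(t_0+T)|\ge d-2FT$. Thus $d\le4FT$, and the convex set $\Omega$ is
bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}
Put $\sigma(u)=u\,\omega(u)$. Since $\omega$ is increasing and concave,
\begin{equation}\label{eq:sigma}
\omega(Ku)\le K\omega(u),\qquad K\sigma(u)\le\sigma(Ku)\le K^2\sigma(u)
\qquad\text{for }K\ge1 .
\end{equation}
The key lemma says that, in the absence of exponential stability, some pair of
solutions accumulates a value of $\int\sigma(|\Delta|)$ comparable to the
allowed initial distance. Following a nearly extremal direction of the
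linearization is a device from proofs of nonlinear instability;
see~\cite[Theorem~5.1.5]{Henry} and~\cite{GTZ}. Here the linearization need not
be unstable, and its transient growth is unknown. We therefore use a norm in
which that growth cancels.

\begin{lem}\label{lem:slow}
Let~\eqref{eq:sys} be of class $C^{1,\omega}$ with uniformly bounded solutions.
Suppose that, for some $R$, no estimate~\eqref{eq:exp} holds on $\cB_R$. Then
there is $c\in(0,1)$ with the following property. For every sufficiently small
$s>0$, there are $t_0\in\bR$ and $\phi,\phi'\in\cB_{R^++1}$ such that
\begin{equation}\label{eq:slow}
\|\phi-\phi'\|\le s,\qquad
\int_{\{t\ge t_0:\ |\Delta(t)|\ge cs\}}\sigma(|\Delta(t)|)\,dt\ge cs .
\end{equation}
\end{lem}

\begin{proof}
Let $R_1=(R^++1)^+$, $L=L_{R_1}$ and $H=H_{R_1}$. Take $s\le1$ with
$\omega(s)\le1$, and put $J=\lceil1/\omega(s)\rceil$, so that
$J\le2/\omega(s)$. Write $t_j=t_0+jr$.

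\emph{Step 1: a nearly extremal pair.} For $(t_0,\phi)\in\cS_R$, define a norm
on $\cC$ by
\[
\|\delta\phi\|_{t_0,\phi}=\sum_{j=0}^J\|\delta x_{t_j}\| .
\]
Let $N$ be the supremum of $\|\xi\|_{t_0,\phi}$ over $(t_0,\phi)\in\cS_R$ and
$\|\xi\|=1$. It is finite by~\eqref{eq:gron}. Suppose that $N<(J+1)/2$. Then
every normalized variational solution over $\cS_R$ satisfies
$\|\delta x_{t_j}\|<1/2$ for some $j\in\{1,\dots,J\}$.
Lemma~\ref{lem:curve}(iii) and~\eqref{eq:path} then give~\eqref{eq:exp} on
$\cB_R$, contrary to the hypothesis. Hence
\begin{equation}\label{eq:N}
1/N\le2/(J+1)\le2\omega(s).
\end{equation}

Choose $(t_0,\phi)\in\cS_R$ and $\xi$ with $\|\xi\|=1$ and
$\|\xi\|_{t_0,\phi}\ge N/2$. The set $\Omega$ contains a closed ball, say with
center $\bar x$ and radius $b>0$. Put $D=R^++|\bar x|+b+1$ and $a=b/D$. The
histories
\[
\phi^\pm=\phi+\frac sD\,(\bar x\pm b\xi-\phi)
\]
lie in $\cC_\Omega$ by convexity. They satisfy $\|\phi^\pm-\phi\|\le s$ and
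$\phi^+-\phi^-=2as\xi$. By the triangle inequality, one of them, which we call
$\phi'$, satisfies
\begin{equation}\label{eq:extremal}
\|\phi'-\phi\|_{t_0,\phi}\ge asN/2 .
\end{equation}
Both $x_t$ and $x'_t$ stay in $\cB_{R_1}$.

\emph{Step 2: comparison with the linearization.} Let $E_j=\|\Delta_{t_j}\|$.
Let $\Phi_{j,i}$ be the solution operator of~\eqref{eq:var} along $x$ from $t_i$
to $t_j$. For $t\in[t_{i-1},t_i]$, Taylor's formula, \eqref{eq:gron}
and~\eqref{eq:sigma} give
\[
|\dot\Delta(t)-D_\phi f(t,x_t)\Delta_t|\le H\sigma(\|\Delta_t\|)
\le He^{2Lr}\sigma(E_{i-1}).
\]
By Gronwall's inequality, $\zeta_i=\Delta_{t_i}-\Phi_{i,i-1}\Delta_{t_{i-1}}$
satisfies $\|\zeta_i\|\le C\sigma(E_{i-1})$, where $C=rHe^{3Lr}$. By induction,
\[
\Phi_{j,0}\Delta_{t_0}=\Delta_{t_j}-\sum_{i=1}^j\Phi_{j,i}\zeta_i .
\]
Since $(t_i,x_{t_i})\in\cS_R$, we have
$\sum_{j=i}^J\|\Phi_{j,i}\zeta_i\|\le N\|\zeta_i\|$. Taking norms, summing over
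$j$ and using~\eqref{eq:extremal} gives
\[
\frac{asN}{2}\le\sum_{j=0}^JE_j+CN\sum_{j=0}^{J-1}\sigma(E_j).
\]
Dividing by $N$ and using~\eqref{eq:N}, we obtain
\begin{equation}\label{eq:key}
\frac{as}{2}\le\sum_{j=0}^J\big(2\omega(s)E_j+C\sigma(E_j)\big).
\end{equation}

\emph{Step 3: small terms.} Put $\varepsilon=a/(16(2+C))<1$ and
$A=\{1\le j\le J:E_j\ge\varepsilon s\}$. The indices $j\ge1$ outside $A$
contribute at most $J(2+C)\varepsilon s\,\omega(s)\le as/8$ to~\eqref{eq:key}.
The index $0$ contributes at most $(2+C)s\,\omega(s)$, which is at most $as/8$
for small $s$. For $j\in A$, \eqref{eq:sigma} gives
$\omega(s)\le\omega(E_j)/\varepsilon$. Hence
\[
S:=\sum_{j\in A}\sigma(E_j)\ge c_1s,\qquad c_1=\frac{a}{4(2/\varepsilon+C)} .
\]

\emph{Step 4: from histories to current values.} Let
$A'=\{j\in A:E_{j-1}\le2E_j\}$ and $S'=\sum_{j\in A'}\sigma(E_j)$. If
$j\in A\setminus A'$, then $j-1\in A\cup\{0\}$ and
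$\sigma(E_j)\le\sigma(E_{j-1})/2$. Therefore $S\le S'+(S+\sigma(s))/2$. Since
$\sigma(s)=o(s)$, it follows that $S'\ge c_1s/4$ for small $s$.

For $j\in A'$, Lemma~\ref{lem:curve}(i) gives a subinterval of $[t_{j-1},t_j]$
of length $\ell_2$ on which $|\Delta|\ge E_j/2\ge\varepsilon s/2$. On this
subinterval, $\sigma(|\Delta|)\ge\sigma(E_j)/4$. The subintervals do not
overlap, so~\eqref{eq:slow} holds with $c=\min\{\varepsilon/2,\ell_2c_1/16\}$.
This constant does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Solutions are uniformly bounded by Proposition~\ref{prop:as}. Suppose that no
estimate~\eqref{eq:exp} holds on some $\cB_R$. For small $s$, take the pair from
Lemma~\ref{lem:slow}. Put $m=\mu(R^++1)$ and $P=\sup_{t\ge t_0}|\Delta(t)|$.
By~\eqref{eq:traj},
\[
\alpha_1(P)\le m\alpha_2(s),\qquad
\int_{t_0}^\infty\alpha_3(|\Delta|)\,dt\le m\alpha_2(s).
\]
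By~\eqref{eq:slow}, $P\ge cs$. Hence $\|\Delta_t\|\le P/c$ and
$|\dot\Delta(t)|\le LP/c$ for all $t\ge t_0$. After a time at which
$|\Delta|\ge3P/4$, we therefore have $|\Delta|\ge P/2$ on an interval of length
$c/(4L)$. This gives $\alpha_3(P/2)\le(4Lm/c)\,\alpha_2(s)$.

Let $M=\max\{1/c,\ m+4Lm/c\}$, which does not depend on $s$. Every value
$|\Delta(t)|\ge cs$ with $t\ge t_0$ lies in $I_M(s)$. By~\eqref{eq:slow},
\[
cs\le\sup_{u\in I_M(s)}\frac{\sigma(u)}{\alpha_3(u)}
\int_{t_0}^\infty\alpha_3(|\Delta|)\,dt\le m\,s\,Q_M(s).
\]
So $Q_M(s)\ge c/m$ for all small $s$, contradicting~\eqref{eq:crit}. This proves
statement~(i) of Proposition~\ref{prop:exp}, and the other statements follow.

For the last assertion, run both proofs with $R=R^+=\infty$. In Step~1 of the
lemma, take $\phi'=\phi+s\xi$ and $a=1$. Finiteness of $R$ was used elsewhere
only to choose $L$, $H$ and $m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

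\emph{Part \textup{(i)}.} By Theorem~\ref{thm:crit}, condition~\eqref{eq:crit}
implies that the triple transfers.

Next, suppose that $\liminf\Theta=0$, and fix $M\ge1$. The function
$g(s)=\alpha_2(s)/s$ is nondecreasing, and there is $K_M$ such that
$g(Ms)\le K_Mg(s)$ near zero. Also, $\sup I_M(s)\to0$. If $\Theta$ has a limit,
this limit is zero. For small $s$ and $u\in I_M(s)$ we have
$g(s)\le g(Mu)\le K_Mg(u)$. Hence
\[
Q_M(s)\le K_M\sup_{u\in I_M(s)}\Theta(u)\to0 .
\]
Suppose instead that $\alpha_2\le K\alpha_1$ near zero, with $K\ge1$. For small
$s$ and $u\in I_M(Ms)$, convexity gives
$\alpha_2(u)\le KM\alpha_2(Ms)\le\alpha_2(KM^2s)$. Thus $s\le u\le KM^2s$,
and~\eqref{eq:sigma} yields
\[
Q_M(Ms)\le K_MK^2M^4\,\Theta(s).
\]
In both cases~\eqref{eq:crit} holds.

Finally, suppose that $\liminf\Theta>0$. Then there is $K'$ such that
$\alpha_1\le K'\alpha_2$ and $\alpha_3\le K'\alpha_2\omega$ on $[0,2]$. On
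$\Omega=[-1,1]$, consider
\begin{equation}\label{eq:ce1}
\dot x(t)=-\int_0^{x(t)}\omega(|u|)\,du .
\end{equation}
This system satisfies Standing Assumption~\ref{asm}. It is of class
$C^{1,\omega}$ because $\omega$ is subadditive. The distance $d=|\Delta|$
satisfies
\[
\dot d\le-2\int_0^{d/2}\omega(u)\,du\le-\tfrac14\,d\,\omega(d).
\]
The convex function $\alpha_2$ is locally Lipschitz, and its one-sided
derivatives at $d>0$ are at least $\alpha_2(d)/d$. Hence
$\frac{d}{dt}\alpha_2(d)\le-\alpha_2(d)\omega(d)/4$ almost everywhere. So
$4K'\alpha_2(|\phi(0)-\phi'(0)|)$ is an incremental functional with the given
triple. The variational system along $x=0$ is $\dot{\delta x}=0$, which
violates~\eqref{eq:dtraj} for every triple. Thus the given triple does not
transfer.

\medskip
\emph{Part \textup{(ii)}.} Apply part~(i) with $\Theta(s)=s^{p+\beta-q}$. For
$\beta=1$, the restriction of~\eqref{eq:ce1} to $\Omega=[0,1]$ is
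$\dot x=-x^2/2$. This polynomial system, with $U=(-1,2)$, satisfies the
hypotheses of~\cite{WK} and is still a counterexample.

\medskip
\emph{Part \textup{(iii)}.} Let $q<(1+\beta)p$. Then $q<1+\beta$, and every
$u\in I_M(s)$ satisfies $u\le2M^{1/q}s^{p/q}$. Hence
\[
Q_M(s)=O\big(s^{\,p-1+(1+\beta-q)p/q}\big)=O\big(s^{(1+\beta)p/q-1}\big)\to0,
\]
and Theorem~\ref{thm:crit} applies.

Now let $q>(1+\beta)p$ and $\kappa=p/q$. Then $(1-\kappa)/\beta>\kappa$, so we
can define $\Lambda>0$ by
\begin{equation}\label{eq:Lambda}
q\Lambda\Big(\frac{1-\kappa}{\beta}-\kappa\Big)=2 .
\end{equation}
For an integer $j\ne0$, let $2^{\nu(j)}$ be the largest power of two dividing
$j$, and put
\[
a_j=2^{\Lambda(1-\nu(j))},\qquad
\psi_j(y)=a_j^{1+1/\beta}\tanh\big(a_j^{-1/\beta}y\big).
\]
Put $a_0=0$ and $\psi_0=0$. The dyadic pattern of the $a_j$ is borrowed from
Kakutani's weighted shift; see~\cite{Halmos}. The function $\tanh'$ takes values
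in $(0,1]$ and is $1$-Lipschitz. Therefore
\[
|\psi_j|\le a_j^{1+1/\beta},\qquad
|\psi_j'|\le\psi_j'(0)=a_j\le2^\Lambda,\qquad
|\psi_j'(y)-\psi_j'(\tilde y)|\le|y-\tilde y|^\beta .
\]

Let $b\ge0$ be smooth and $1$-periodic, with $\int_0^1b=1$ and support in
$(1/2,1)+\mathbb Z$. On $\Omega=\bR$, with $r=1/2$, consider
\begin{equation}\label{eq:ce2}
\dot x(t)=b(t)\big(\psi_{\lfloor t\rfloor}(x(t-\tfrac12))-x(t-\tfrac12)\big).
\end{equation}
Since $b$ vanishes near the integers, $f$ and $D_\phi f$ are continuous. The
system has a global Lipschitz constant $L$, is of class $C^{1,\omega}$, and has
the solution $x=0$. So Standing Assumption~\ref{asm} holds.

For every integer $j\ge t_0$, a solution is constant on $[j,j+1/2]$. It follows
that $x(j+1)=\psi_j(x(j))$. On $[j,j+1]$, the value $x(t)$ is a convex
combination of $x(j)$ and $x(j+1)$, with coefficients that depend only on $t$.

Let $w(N)\le\log_2(N+1)$ be the number of ones in the binary expansion of $N$.
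Recall that $\sum_{k\ge1}\lfloor N/2^k\rfloor=N-w(N)$. Hence
$a_1\cdots a_N=2^{\Lambda w(N)}\ge1$. The variational solution along $x=0$ with
$t_0=1$ and $\delta\phi\equiv1$ therefore never falls below $1$.
By~\eqref{eq:dtraj}, system~\eqref{eq:ce2} has no differential functional.

It remains to construct an incremental functional. Any $N$ consecutive integers
contain at least $\lfloor N/2^k\rfloor$ multiples of $2^k$. Thus
\begin{equation}\label{eq:prod}
a_j\cdots a_{j+N-1}\le2^{\Lambda w(N)}\le(N+1)^\Lambda
\qquad\text{for all }j\in\mathbb Z .
\end{equation}
Let $i=\lceil t_0\rceil$ and $s=\|\phi-\phi'\|$. By~\eqref{eq:gron}
and~\eqref{eq:prod},
\begin{equation}\label{eq:b1}
|\Delta(i+N)|\le e^Ls\,(N+1)^\Lambda .
\end{equation}
For $N\ge1$, choose $k\ge0$ with $2^k\le N<2^{k+1}$. One of the indices
$i+N-2^k,\dots,i+N-1$, say $j$, is a multiple of $2^k$. Then
$a_j\le2^{\Lambda(1-k)}$ and $|\Delta(j+1)|\le2a_j^{1+1/\beta}$. Fewer than
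$2^k$ steps remain until time $i+N$. By~\eqref{eq:prod}, they multiply the
distance by at most $2^{k\Lambda}$. Hence
\begin{equation}\label{eq:b2}
|\Delta(i+N)|\le2^{1+\Lambda(1+1/\beta)}\,2^{-k\Lambda/\beta}
\le C_1(N+1)^{-\Lambda/\beta},
\end{equation}
where $C_1$ depends only on $\Lambda$ and $\beta$.

Raise~\eqref{eq:b1} to the power $q\kappa$ and~\eqref{eq:b2} to the power
$q(1-\kappa)$, and multiply. By~\eqref{eq:Lambda}, there is a constant $C_2$
such that
\[
|\Delta(i+N)|^q\le C_2\,s^p(N+1)^{-2},\qquad N\ge1 .
\]
The same bound holds on $[i+N,i+N+1]$, where $\Delta$ is a convex combination of
its endpoint values. On $[t_0,i+1]$, for $\phi,\phi'\in\cB_R$, we have
$|\Delta|^q\le e^{2Lq}(2R)^{q-p}s^p$. Summing over $N$ proves~\eqref{eq:traj}
for the triple $(s^q,s^p,s^q)$. Hence~\eqref{eq:storage} is an incremental
functional with this triple, and the triple does not transfer.\qed

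\begin{thebibliography}{99}

\bibitem{HL} J.~K. Hale and S.~M. Verduyn Lunel, \emph{Introduction to
Functional Differential Equations}. Springer, 1993.

\bibitem{Angeli} D.~Angeli, ``A Lyapunov approach to incremental stability
properties,'' \emph{IEEE Trans. Automat. Control}, vol.~47, pp.~410--421, 2002.

\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine, ``On contraction analysis for
non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.

\bibitem{FS} F.~Forni and R.~Sepulchre, ``A differential Lyapunov framework for
contraction analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~59,
pp.~614--628, 2014.

\bibitem{WK} R.~Watanabe and Y.~Kawano, ``Contraction analysis of time-delay
systems,'' arXiv:2606.00179, 2026.

\bibitem{KB} Y.~Kawano and B.~Besselink, ``Incremental versus differential
approaches to exponential stability and passivity,'' \emph{IEEE Trans. Automat.
Control}, vol.~69, pp.~6450--6457, 2024.

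\bibitem{AJP} V.~Andrieu, B.~Jayawardhana, and L.~Praly, ``On transverse
exponential stability and its use in incremental stability, observer and
synchronization,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2013.

\bibitem{WD} D.~Wu and G.-R. Duan, ``Further geometric and Lyapunov
characterizations of incrementally stable systems on Finsler manifolds,''
\emph{IEEE Trans. Automat. Control}, vol.~67, pp.~5614--5621, 2022.

\bibitem{GSW} L.~Gr\"une, E.~D. Sontag, and F.~R. Wirth, ``Asymptotic stability
equals exponential stability, and ISS equals finite energy gain---if you twist
your eyes,'' \emph{Syst. Control Lett.}, vol.~38, pp.~127--134, 1999.

\bibitem{KAAP} R.~Kato, D.~Astolfi, V.~Andrieu, and L.~Praly, ``Incremental
global asymptotic stability equals incremental global exponential
stability---but at equilibria,'' 2025. Cited from memory; the text was not
consulted.

\bibitem{RWM} B.~S. R\"uffer, N.~van de Wouw, and M.~Mueller, ``Convergent
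systems vs.\ incremental stability,'' \emph{Syst. Control Lett.}, vol.~62,
pp.~277--285, 2013.

\bibitem{Datko} R.~Datko, ``Uniform asymptotic stability of evolutionary
processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3,
pp.~428--445, 1972.

\bibitem{Rolewicz} S.~Rolewicz, ``On uniform $N$-equistability,'' \emph{J. Math.
Anal. Appl.}, vol.~115, pp.~434--441, 1986.

\bibitem{HCMS} I.~Haidar, Y.~Chitour, P.~Mason, and M.~Sigalotti, ``Lyapunov
characterization of uniform exponential stability for nonlinear
infinite-dimensional systems,'' arXiv:2002.06822, 2020.

\bibitem{COP} A.~Chaillet, J.~Or{\l}owski, and P.~Pepe, ``A relaxed
Lyapunov--Krasovskii condition for global exponential stability of Lipschitz
time-delay systems,'' in \emph{Proc. IEEE Conf. Decis. Control}, 2019,
pp.~43--48.

\bibitem{CKPW} A.~Chaillet, I.~Karafyllis, P.~Pepe, and Y.~Wang, ``Growth
conditions for global exponential stability and exp-ISS of time-delay systems
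under point-wise dissipation,'' arXiv:2205.07706, 2022.

\bibitem{JP} D.~S. Jagt and M.~M. Peet, ``Lyapunov functions can exactly
quantify rate performance of nonlinear differential equations,''
arXiv:2601.01538, 2026.

\bibitem{NI} Y.~Narter and I.~Incer, ``On a gradation for asymptotic
stability,'' arXiv:2609.03120, 2026.

\bibitem{GTQ} Y.~Guo, L.~Tie, and Q.~Quan, ``Necessary and sufficient structural
conditions for the validity of Lyapunov-type exponential stability criteria,''
arXiv:2610.38246, 2026.

\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, Part~I:
General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Massera} J.~L. Massera, ``On Liapounoff's conditions of stability,''
\emph{Ann. of Math.}, vol.~50, pp.~705--721, 1949.

\bibitem{Henry} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic
Equations}. Springer, 1981.

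\bibitem{GTZ} T.~Gallay, B.~Texier, and K.~Zumbrun, ``On nonlinear stabilization
of linearly unstable maps,'' arXiv:1606.07573, 2016.

\bibitem{Halmos} P.~R. Halmos, \emph{A Hilbert Space Problem Book}, 2nd ed.
Springer, 1982.

\end{thebibliography}
\end{document}
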